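# Ockham's Razor, Truth, and Algorithmic Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are two prominent mathematical accounts of Ockham's razor. One identifies simplicity with the brevity of computer programs. The other justifies a preference for simplicity as the way to reach the truth with the fewest reversals of opinion. Kelly (2008) argued that the first account merely stipulates the bias that the second explains. This paper proves that the first delivers the efficiency demanded by the second. For every universal machine, a Bayesian who adopts the corresponding universal prior passes through a sequence of sufficiently confident opinions only if nature can force *every* convergent method through that sequence. One prior does this for all effectively presented questions, both on deterministic data and on random samples from regular, bounded, finite-dimensional models. On deterministic data, the priors that are efficient in this sense are exactly those that obey a form of Ockham's razor, and none of them is computable. If small losses of credence are also charged, universality has a sharp price: where $k$ retractions are necessary in Goodman's problem, every universal prior incurs $(1+o(1))\,k\ln k$ in the worst case.

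## 1 Introduction

Suppose that a scientist assigns to each possible world the chance that a universal computer, fed with coin tosses, would print it. She has thereby favored worlds with short descriptions. Has she done anything to help herself find the true theory?

There is a strong case that she has not. Description length depends on the computer, and a suitable computer ranks any given theory first. The prior is also chosen without regard to the question she is asking. Kelly (2008) presses the first objection, among others, and offers an account in which simplicity depends on the question. One theory is simpler than another if nature can force any convergent method to adopt the former and then the latter. Ockham's razor is justified because it incurs no reversals of opinion beyond those that can be forced. Program length plays no part in the argument.

It turns out that the universal prior already respects this simplicity order, for every effectively presented question and on every machine. Its confident reversals of opinion are exactly the forcible ones (theorems 2 and 3). The main result extends that conclusion to statistical inference, uniformly over parameter values and sample sizes (theorems 8 and 9). It applies to causal discovery, and it fails for familiar simplicity-biased priors. A final result measures the cost of using one prior for every purpose (theorem 10).

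## 2 Standard Accounts

Each of the following lines of work supplies something used below. To my knowledge, none of them shows that algorithmic probability minimizes reversals.

### 2.1 Prediction Bounds

The usual defense of the universal prior bounds its total prediction error in terms of the length of a program for the truth (Solomonoff 1964, 1978, Hutter 2007). That length is unbounded even among worlds in which only one surprising thing ever happens, since the date of the surprise may be hard to describe. The bound says nothing about a world with an uncomputable parameter. Sterkenburg (2016) and Neth (2023) question whether such results justify a preference for simplicity.

Closer to present concerns, Leike and Hutter (2015) track the universal posterior of "all ravens are black" along a fixed computable sequence, with constants that depend on the sequence. Lattimore, Hutter, and Gavane (2011) show that computable regularities are eventually predicted even within uncomputable data. Their device of stopping a program at its first violation of a regularity is the nearest antecedent of theorem 2. Vovk and Pavlovic (2017) construct universal systems of falsifiable laws, but not degrees of belief in theories.

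### 2.2 Efficiency Theorems

Kelly (2008) proves that Ockham strategies are optimal when theories are distinguished by finite sets of observable effects, and he introduces *forcible patterns* of answers as a general basis for simplicity. Topological versions are developed by Luo and Schulte (2006) and by Genin and Kelly (2019). The description of forcibility by nested closures in section 6 follows the latter. Kelly and Mayo-Wilson (2010a) admit randomized strategies.

For random samples, Kelly (2008, section 17) and Kelly and Mayo-Wilson (2010b) show that every consistent method can be forced to reverse itself with high chance. Genin and Kelly (2017) identify the relevant topology. Genin (2018) constructs methods whose chance of being right never drops by much and shows that such methods obey a statistical razor. The good methods in this literature are built for the question at hand.

### 2.3 Simplicity-biased Priors

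One might expect any prior that favors low-dimensional models to be efficient. Consider sampling from $N(\theta,I_3)$, with the question whether $\theta_3=0$. Let $V_0$ be the origin, $V_1$ the line spanned by $(2,0,1)$, $V_2$ the plane $\theta_3=0$, and $V_3$ the whole space. Give each $V_j$ any positive weight, spread over it by the standard normal distribution. Apart from a common term, the log marginal likelihood of $V_j$ is

$$\frac{n^2\,|\mathrm{proj}_{V_j}\bar x|^2}{2(n+1)}-\frac j2\ln(n+1).$$

In the world $\theta=(\sqrt{2\ln n/n},0,0)$, the four values at sample size $n$ are $0$, $0.3\ln n$, $0$, and $-0.5\ln n$, up to random errors of order $\sqrt{\ln n}$. So for large $n$ the Bayesian very probably becomes almost certain of $V_1$ and, hence, of the falsehood $\theta_3\ne0$. With more data she takes it back. The Bayesian information criterion does the same. Nothing forces this reversal, since she could have waited for evidence that $\theta_3$ differs from zero.

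## 3 Diagnosis

A fixed advantage in prior weight is eventually swamped by the likelihood, and it can be swamped by features of the data that are irrelevant to the question. Efficiency requires that a simple theory retain a share of credence on *all* evidence that leaves it unrefuted, however complicated that evidence is in other respects.

The usual analysis of the universal prior compares it with a program for the true world, so its guarantees deteriorate as that world becomes complicated. The remedy is to compare the universal prior with *an edited copy of itself*.

## 4 The Editor

Imagine a library of conjectured histories of the world, contributed by every possible program. One contributor is an editor with a pet theory $F$. She takes a volume at random and copies it until it is about to contradict $F$. Then she writes her own ending, in which $F$ is true. Three things follow.

1. She needs no knowledge of the actual data. Whatever regularities the other authors have captured, she inherits.

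2. As long as $F$ is unrefuted, each surviving volume that forecasts its refutation has a surviving, edited counterpart in which $F$ is true.

3. She can do nothing with volumes in which $F$ is false but is never refuted, since no moment arrives at which to intervene.

The volumes in the third group describe just the worlds that are simpler than $F$ in Kelly's sense. So the library can become overwhelmingly opposed to an unrefuted theory only in favor of something simpler.

## 5 Some Examples

**Effects.** Let $\Gamma$ be a family of finite sets of natural numbers, called *effects*. A world presents, at each stage, a finite set of effects not seen before, and the set of all effects it ever presents belongs to $\Gamma$. Answer $T_S$ says that this set is $S$. Kelly (2008) represents the inference of polynomial laws and of conservation laws in this way.

**Changing colors.** A world is a binary sequence with finitely many 1s, each of which marks a change in the color of the emeralds. The question is when the changes occur. This is Goodman's problem with any finite number of magic times.

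**Causal structure.** A joint distribution is faithful to an unknown causal network on a fixed set of discrete or Gaussian variables. One receives a random sample. The question may be which equivalence class of networks is correct or how a particular edge is oriented. The data typically refute no answer outright, and the answers can meet tangentially or at singular points, so the editor's job is much harder here.

## 6 Forcible Patterns

Until section 10, a *world* is an infinite sequence of inputs, which are natural numbers or bits. For a finite sequence $e$, let $[e]$ be the set of worlds extending $e$, and write $e\le e'$ when $e'$ extends $e$. The closure $\overline F$ of a set $F$ consists of the worlds in which $F$ is never refuted.

A *problem* $(K,\Pi)$ consists of a Borel set $K$ of worlds and a countable partition $\Pi$ of $K$ into Borel *answers*. A *method* assigns to the answers, at each $e$, credences that sum to at most 1. Choosing an answer outright is giving it credence 1, and the refusal '?' gives every answer credence 0. A method *converges* in a world if its credence in the true answer tends to 1.

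A *pattern* is a finite sequence $s=(T_1,\dots,T_k)$ of answers. A method *traverses* $s$ from $e$ at level $\epsilon$ if there are $e\le e_1\le\dots\le e_k$, compatible with $K$, such that its credence in $T_i$ at $e_i$ exceeds $1-\epsilon$ for each $i$. Define:

$$F_k=T_k;\qquad F_i=T_i\cap\overline{F_{i+1}}\quad(i<k).$$

Say that $s$ is *forcible* from $e$ if $F_1$ meets $[e]$. When $e$ is not mentioned, it is empty.

A non-empty Borel set $F$ is *located* if an algorithm decides, given $e$, whether $F$ meets $[e]$ and, if it does, prints a member of $F\cap[e]$. A pattern is *effective* if each of its sets $F_i$ is empty or located. In the effects problem, the pattern $(T_{S_1},\dots,T_{S_k})$ has $F_i=T_{S_i}$ if $S_i\subseteq\dots\subseteq S_k$ and $F_i=\emptyset$ otherwise, so every pattern is effective.

The following familiar fact explains the term "forcible".

**Proposition 1 (forcing)** *Let $s$ be effective and forcible from $e$. Each method that converges in all computable worlds of $K$ traverses $s$ from $e$, at each level $\epsilon>0$, in some computable world in $T_k$.*

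## 7 Universal Priors

A *program* is a Turing machine that may toss a fair coin. A machine $U$ is *universal* if each program has a finite code such that $U$ simulates that program whenever its first tosses spell the code. The *universal prior* $\mathbf M(A)$ is the chance that $U$ prints an infinite sequence belonging to $A$. Runs with finite output describe no world and are discarded.

Only one property of $\mathbf M$ is needed. For each program there is a constant $C$ such that, for all Borel $A$:

$$\Pr(\text{the program's output lies in }A)\le C\,\mathbf M(A).\tag{1}$$

The program may call $U$ as a subroutine, a standard technique (Zvonkin and Levin 1970). Other output conventions yield a universal prior $\mathbf m$ on finite objects and a universal prior $\pi$ on $\mathbb R^d$, and both satisfy (1). The results below hold for every choice of $U$.

## 8 Ockham Priors and Efficiency

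A *prior* is a finite, non-zero Borel measure $\mu$ on worlds. In problem $(K,\Pi)$ it determines the method

$$\mu(T|e)=\frac{\mu(T\cap K\cap[e])}{\mu(K\cap[e])},$$

understood as '?' when the denominator vanishes.

Say that $\mu$ is *Ockham* if for each located $F$ there is a constant $C$ such that:

$$\mu([e]\setminus\overline F)\le C\,\mu([e]\cap F)\quad\text{whenever $F$ meets $[e]$.}\tag{2}$$

An Ockham prior never gives arbitrarily long odds that an unrefuted theory will be refuted rather than turn out true. In particular, it is never arbitrarily sure that an effect is coming when the effect need not come.

**Theorem 2 (universality implies Ockham's razor)** *Every universal prior $\mathbf M$ is Ockham.*

Say that $\mu$ is *efficient* if, in every problem:

1. $\mu$ converges in each computable world of $K$;
2. for each effective pattern $s$ there is $\epsilon>0$ such that, for all $e$, if $\mu$ traverses $s$ from $e$ at level $\epsilon$, then $s$ is forcible from $e$.

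**Theorem 3 (efficiency characterization)** *A prior is efficient if and only if it is Ockham. Hence, every universal prior is efficient.*

When the question is finite, a single level serves for all patterns. For $\epsilon<1/2$, let $M_\epsilon$ be the method that outputs the most recent answer to have had posterior above $1-\epsilon$, and '?' until there is one. A method *retracts* when it gives up an answer.

**Corollary 4 (optimality)** *Suppose that $\Pi$ is finite, that all its patterns are effective, and that $\mu$ is Ockham. For all sufficiently small $\epsilon$:*

1. *the patterns that $\mu$ traverses at level $\epsilon$ are exactly the forcible ones;*
2. *$M_\epsilon$ converges in all computable worlds of $K$, and its worst-case number of retractions over $K$ is minimal among methods that do so and that output answers or '?';*
3. *the same is true when the worst case is taken over the computable worlds in any one answer.*

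Kelly's simplicity order can also be read off the prior.

**Corollary 5 (invariance)** *Let $A,B$ be distinct answers such that $(B,A)$ is effective, and let $\mu$ be Ockham. The odds $\mu(B|e)/\mu(A|e)$ are unbounded over the evidence $e$ compatible with $A$ if and only if $(B,A)$ is forcible.*

A change of machine can reverse the ranking of two unrefuted theories on given evidence. It cannot change which of them is capable of beating the other by arbitrarily many bits without a refutation.

No computable prior has these virtues in all problems, even if attention is confined to very simple worlds. The proof adapts a diagonal argument of Putnam (1963).

**Proposition 6 (no computable Ockham prior)** *If $\mu$ is a prior on binary sequences and $\mu([e])$ is computable from $e$, then (2) fails, for every $C$, for some located $F$ whose members have only finitely many 1s.*

## 9 Description Length

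In the effects problem one can recover Kelly's own optimality criterion, with a single threshold for infinitely many answers.

Let $S_e$ be the set of effects reported in $e$. Answer $T_S$ is *Ockham at $e$* if $S$ is the least member of $\Gamma$, under inclusion, that includes $S_e$. A *normal Ockham strategy* outputs only the Ockham answer or '?', drops an answer only when it has ceased to be Ockham, and never converges to '?'. Kelly (2008, theorem 6) proves that such a strategy converges in every world and is always optimal. That is, at each $e$, its worst-case errors, retractions, and retraction times over each empirical complexity class are no greater than those of any convergent strategy with the same past.

Identify a world $w$ with its finite record up to its last effect, and let $\ell(w)$ be the prefix Kolmogorov complexity of that record. Let

$$\ell(T|e)=\min\{\ell(w):w\in T\cap[e]\},$$

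where $\min\emptyset=\infty$. *Minimum description length with margin $b$* repeats its previous answer if that answer is unrefuted. Otherwise, it outputs $T$ if $\ell(T|e)+b<\ell(T'|e)$ for all $T'\ne T$, and '?' if there is no such $T$.

**Theorem 7 (compression is optimal)** *Suppose that $\Gamma$ is computably enumerable and that it is decidable, given $S\in\Gamma$ and $e$, whether $T_S$ is Ockham at $e$. For all sufficiently large $b$, minimum description length with margin $b$ is a normal Ockham strategy.*

The hypothesis holds when $\Gamma$ is finite and when $\Gamma$ contains all finite sets.

## 10 Stochastic Applications

Now let worlds be points of $\mathbb R^d$. A program *outputs* $\theta$ if it prints rational vectors $q_0,q_1,\dots$ with $|q_i-\theta|\le2^{-i}$. Let $\pi$ be the resulting universal prior. A non-empty Borel set $F\subseteq\mathbb R^d$ is *located* if the distance to $F$ is a computable function and some computable sequence of points of $F$ is dense in $F$. Effective and forcible patterns are defined as before, using Euclidean closure.

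In a *sampling problem*, $K$ is bounded and located, and $\Pi$ is a countable Borel partition of $K$. In world $\theta$, the data are independent draws from a distribution $P_\theta$ on a standard Borel space. The $P_\theta$ have jointly measurable densities with respect to a $\sigma$-finite measure, and there are constants $a>0$ and $b\ge1$ such that:

$$a|\theta-\theta'|\le h(P_\theta,P_{\theta'})\le b|\theta-\theta'|\qquad(\theta,\theta'\in K).\tag{3}$$

Here $h$ is the Hellinger distance, the $L^2$ distance between square roots of densities. Let $\pi_n$ be the posterior after $n$ draws, starting from $\pi$ restricted to $K$. A method *converges* in $p$ if its credence in the true answer tends to 1 in $P_p$-probability.

Condition (3) holds for the family of all distributions on a finite set, with the square roots of the probabilities as coordinates. It holds for Gaussians with bounded means and with covariance eigenvalues bounded away from zero and infinity.

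Every non-empty semialgebraic set defined over the rationals is located. Its algebraic points are dense in it, and Tarski's (1951) decision procedure lists those points and computes distances to the set. The class of such sets is closed under Boolean operations, projection, and closure. So every pattern of semialgebraic answers is effective. That covers questions about which regression coefficients vanish, about the rank of a matrix, and about equivalence classes or edge orientations of causal networks. It also covers networks with a bounded number of hidden variables that are linear Gaussian or have boundedly many states.

**Theorem 8 (Ockham's razor in chance)** *Let $F\subseteq K$ be located in a sampling problem and let $\alpha>0$. There is a constant $C$ such that, for every $p\in K$ and all $1\le n\le n'$:*

$$P_p\big(\pi_{n'}(F)\le C\,\pi_n(\overline F)\big)\ge1-\alpha.$$

*If $p\in\overline F$, then also $P_p\big(\pi_n(\overline F)\ge1/C\big)\ge1-\alpha$.*

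In words, a theory can command substantial credence later only if it, or something simpler, commands substantial credence now. The constant depends neither on the sample sizes nor on the world, which need not be computable. No smoothness is required of $F$.

Say that a method *traverses $s$ at level $\epsilon$ with chance $\beta$* if there are $p\in K$ and sample sizes $1\le n_1\le\dots\le n_k$ such that, with $P_p$-chance at least $\beta$, its credence in $T_i$ at $n_i$ exceeds $1-\epsilon$ for all $i$.

**Theorem 9 (efficiency in chance)** *In every sampling problem:*

1. *The universal posterior converges in every computable world of $K$. It also converges in almost every world of $K$ with respect to each distribution that some program samples.*
2. *If $s$ is effective and forcible, then each method that converges in all computable worlds of $K$ traverses $s$ at every level $\epsilon>0$ with every chance $\beta<1$.*
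3. *If $s$ is effective and not forcible, then for each $\beta>0$ there is $\epsilon>0$ such that the universal posterior does not traverse $s$ at level $\epsilon$ with chance $\beta$.*
4. *If $\Pi$ is finite and all its patterns are effective, then $\epsilon$ in part 3 can be chosen independently of $s$.*

Thus, the causal flips that Kelly and Mayo-Wilson (2010b) show to be unavoidable are of the only kind that the universal Bayesian performs with arbitrarily high confidence and non-vanishing chance. The same posterior achieves this for each edge and for the network as a whole, without being told which question is of interest. It also avoids the reversal of section 2.3.

## 11 The Price of Universality

So far, only confident opinions have counted. Following Kelly's proposal for Bayesians, one may instead charge for every loss of credence.

Let $W$ be the set of binary sequences with finitely many 1s, treated as finite objects, and let $\mathbf m$ be the universal prior on $W$. In the changing colors problem, each world is its own answer. Writing $w|n$ for the first $n$ entries of $w$, the *total retractions* in $w$ are:

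$$R(w)=\sum_{n\ge0}\ \sum_{v\in W}\max\big\{0,\ \mathbf m(v\mid w|n)-\mathbf m(v\mid w|(n+1))\big\}.$$

Let $R_k$ be the supremum of $R(w)$ over the worlds with $k$ changes. The optimal value for an arbitrary convergent method is $k$. Nature can wait for the method to settle before each change, and the method that always expects no further change retracts only at the changes. Since the dates of the changes can be arbitrarily hard to describe, the usual prediction bound does not even show that $R_1$ is finite.

**Theorem 10 (total retractions)** *For every universal machine, each $R_k$ is finite and*

$$R_k=k\ln k+O(k\ln\ln k).$$

The leading term, including its coefficient, is independent of the machine.

## 12 Ockham, Universality, and Information

The results have limits. The required level of confidence depends on the machine and on the question, and it may be extremely high. For infinite questions it may depend on the pattern, except as provided by theorem 7. In uncountable problems, convergence is established only in computable and typical worlds, although unforced reversals are excluded in all worlds. Theorem 9 concerns confident reversals at arbitrary fixed sample sizes. It does not bound the sum of all small retractions in chance, so it is not a complete statistical analogue of Kelly's corollary 8. Finally, an uncomputable recoding of the data can destroy effectiveness, in which case the machine must be given the code as an oracle.

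Within those limits, the connection between algorithmic probability and efficient pursuit of the truth is a theorem. Its proof never assumes that the world is probably simple, and it gives no support to the idea that brevity carries information about which theory is true. Kelly is right to reject that idea. But a prior that makes room for every program makes room for the programs that edit its own output, and their presence is enough to keep it from confidently positing complications that the data have yet to demand.

## 14 Appendix: Proofs and Lemmas

**Proof of proposition 1.** Let $e_0=e$, and suppose that $F_i$ meets $[e_{i-1}]$. Since $F_i$ is located, $F_i\cap[e_{i-1}]$ contains a computable world $w_i$. The method converges to $T_i$ in $w_i$, so its credence in $T_i$ exceeds $1-\epsilon$ at some initial segment $e_i\ge e_{i-1}$ of $w_i$. If $i<k$, then $w_i\in\overline{F_{i+1}}$, so $F_{i+1}$ meets $[e_i]$ and the construction continues. World $w_k$ is as required. $\dashv$

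**Proof of theorem 2.** Let $F$ be located. Consider the program that runs $U$ and copies each output symbol, provided that the result remains compatible with $F$. At the first symbol for which that fails, it abandons $U$ and completes what it has already printed to a member of $F$.

Suppose that $F$ meets $[e]$ and that the run of $U$ would print a world in $[e]\setminus\overline F$. Then the copying stops eventually, but not before all of $e$ has been copied. So the program prints a member of $F\cap[e]$. This happens with chance at least $\mathbf M([e]\setminus\overline F)$. The program does not depend on $e$, so (1) yields (2). $\dashv$

**Proof of theorem 3.** Suppose that $\mu$ is Ockham. If $w$ is computable, then $\{w\}$ is located, and (2) at the empty sequence implies that $\mu(\{w\})>0$. If $w\in K$, then $\mu(K\cap[w|n])$ decreases to $\mu(\{w\})$, so $\mu$ converges in $w$.

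Let $s$ be effective, let $C$ satisfy (2) for each non-empty $F_i$, and set $\epsilon=1/(1+C)$. Suppose that $\mu(T_i|e_i)>1-\epsilon$ along $e\le e_1\le\dots\le e_k$. It will be shown by downward induction that $F_i$ meets $[e_i]$. That is immediate for $i=k$. If $F_{i+1}$ meets $[e_{i+1}]$, then it meets $[e_i]$. Since $F_{i+1}\subseteq K$, inequality (2) gives

$$1-\mu(\overline{F_{i+1}}\,|e_i)\le C\,\mu(\overline{F_{i+1}}\,|e_i).$$

So $\mu(\overline{F_{i+1}}\,|e_i)\ge\epsilon$. Since $\mu(T_i|e_i)>1-\epsilon$, it follows that $\mu(F_i|e_i)>0$, which completes the induction. Hence, $F_1$ meets $[e]$.

Conversely, suppose that $\mu$ is efficient. Let $F$ be located and let $G$ be the complement of $\overline F$. If $G$ is empty, (2) is trivial. Otherwise, consider the problem $(F\cup G,\{F,G\})$. The pattern $(G,F)$ is effective and is forcible from no $e$. Let $\epsilon$ be the level that efficiency provides for it. If $F$ meets $[e]$, then $\mu$ converges to $F$ in some computable world extending $e$. So the posterior at $e$ is defined, and $\mu(G|e)\le1-\epsilon$, since otherwise $(G,F)$ would be traversed. Thus (2) holds with $C=1/\epsilon$. $\dashv$

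**Proof of corollary 4.** By Higman's (1952) lemma, each set of finite sequences over a finite alphabet has only finitely many minimal members in the subsequence order. Apply this to the unforcible patterns. Take $\epsilon<1/2$ below the levels that theorem 3 provides for the minimal ones. Each unforcible pattern has a minimal one as a subsequence, and to traverse a pattern is to traverse its subsequences. So no unforcible pattern is traversed. Every forcible pattern is traversed, by proposition 1.

Method $M_\epsilon$ converges wherever $\mu$ does. If it retracts at least $j$ times in some world, then $\mu$ traverses a pattern of length $j+1$ with no immediate repetitions. That pattern is forcible. By proposition 1, each competitor traverses it too, and so retracts at least $j$ times, in a computable world belonging to the last answer in the pattern. For part 3, observe that in a computable world in $T$, the full sequence of answers produced by $M_\epsilon$, with immediate repetitions removed, is finite and ends with $T$. $\dashv$

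**Proof of corollary 5.** The denominators are positive, because $A\cap[e]$ contains a computable world. If $B\cap\overline A$ is empty, then (2) bounds the odds. Otherwise, it is located and contains a computable world $w$. Each $w|n$ is compatible with $A$, and $\mu(B\cap[w|n])\ge\mu(\{w\})>0$. But $\mu(A\cap[w|n])$ tends to 0, since $w\notin A$. $\dashv$

**Proof of proposition 6.** If some $w\in W$ has measure zero, take $F=\{w\}$. Otherwise, search, for each $n$, for a world $w_n\in W\cap[0^n1]$ and a length $l$ such that

$$\mu([w_n|l])<\mu([0^n1])/(n+1).$$

The search succeeds because $W\cap[0^n1]$ is infinite and $\mu$ is finite. The set $F=\{0^\infty,w_0,w_1,\dots\}$ is closed and located. At $e=0^n1$, inequality (2) requires that $C>n$. $\dashv$

**Proof of theorem 7.** Define a partial computable map $w\mapsto w^*$ on records. Let $w\in T_S$. Answer $T_S$ is Ockham once all of $S$ has appeared. Find the longest initial segment $e^*$ of $w$ at which $T_S$ is not Ockham, if there is one. Search for $S'\in\Gamma$ such that $S_{e^*}\subseteq S'$ and $S'\ne S$. Such a set exists because $T_S$ is not Ockham at $e^*$. Let $w^*$ present $e^*$, then $S'\setminus S_{e^*}$, and then nothing new. Since the map is partial computable, there is $b_0$ such that $\ell(w^*)\le\ell(w)+b_0$ whenever $w^*$ is defined.

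Let $b\ge\max(b_0,0)$. Suppose that $T_S$ is compatible with $e$ but is not Ockham at $e$, and let $w$ attain $\ell(T_S|e)$. Then $e\le e^*$, so $w^*$ extends $e$ and belongs to another answer. Hence, $T_S$ does not win by margin $b$. So the strategy adopts only Ockham answers.

An Ockham answer remains Ockham until it is refuted, since the least member of a family is least in each subfamily that contains it. So the strategy outputs only Ockham answers and drops them only when they cease to be Ockham.

Finally, in world $w$, only finitely many other worlds have complexity at most $\ell(w)+b$, and all of them are eventually refuted. Thereafter the true answer wins by margin $b$, so the output is not '?'. $\dashv$

**Proof of theorem 8.** Assume that $\alpha<1$ and let $\eta=\alpha/6$. Let $\delta$ and $\kappa$ be as in lemma 2. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $U$, the sampling problem, $F$, and $\eta$, but never on $p,n,n'$.

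Let $Z_n(\theta)$ be the likelihood ratio of $\theta$ to $p$ on the first $n$ draws, and define:

$$L_n(A)=\int_{A\cap K}Z_n\,d\pi,\qquad\text{so that}\qquad\pi_n(A)=L_n(A)/L_n(K).$$

The denominator has finite expectation. It is almost surely positive, by lemma 2(1) with arbitrarily small error bound, since $K$ has computable points arbitrarily near $p$. Write:

$$r(\theta)=\mathrm{dist}(\theta,F);\qquad D=r(p);\qquad u=\sqrt n\,|\theta-p|;\qquad v=\sqrt n\,r(\theta).$$

For a Borel set $A\subseteq K\setminus\overline F$, define:

$$J(A)=\int_A\min(v,1)^{1/2}e^{-\kappa u^2}\,\pi(d\theta).$$

The first step is to show that, for each such fixed $A$, with chance at least $1-2\eta$:

$$L_n(A)\le C\,L_n(F)+C\,J(A).\tag{4}$$

Let $Q$ be the measure on pairs $(\theta,f)$ provided by lemma 1(1). Then:

$$L_n(A)\le\int_{\theta\in A}Z_n(f)\,dQ+\int_{\theta\in A}\big(Z_n(\theta)-Z_n(f)\big)^+dQ.$$

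The first term is at most $C\,L_n(F)$. Let $E$ be the event provided by lemma 2(2). The $P_p$-expectation of $1_E\,(Z_n(\theta)-Z_n(f))^+$ is at most $P_\theta^n(E)$. It is also at most the total variation distance between $P^n_\theta$ and $P^n_f$, which is at most $b\sqrt n\,|\theta-f|\le 2bv$. So it is at most

$$\min\big(Ce^{-2\kappa u^2},\,2bv\big)\le C\min(v,1)^{1/2}e^{-\kappa u^2}.$$

Integrate with respect to $Q$ and apply Markov's inequality to obtain (4).

*Case 1: $D\le\delta/(2\sqrt n)$.* Apply lemma 1(2) with $G=F$ and $\rho=\delta/\sqrt n$. Since $r(\theta)\le|\theta-p|+D$, one has $v\le r(\theta)/\rho\le C(1+u)$. So the integrand in that lemma is at least

$$c\,\min(v,1)^{1/2}(1+u)^{-2d-1/2}\ge c\,\min(v,1)^{1/2}e^{-\kappa u^2}.$$

Hence, $J(K\setminus\overline F)\le C\,\pi(F\cap B(p,\rho))$. By lemma 2(1), the right side is at most $C\,L_n(F)$ with chance at least $1-\eta$. Together with (4), this gives $L_n(K\setminus\overline F)\le C\,L_n(F)$ and, hence, $\pi_n(\overline F)\ge1/C$, with chance at least $1-3\eta$. That proves both assertions in this case, which includes the case $p\in\overline F$.

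*Case 2: $D>\delta/(2\sqrt n)$.* The assertion is trivial if $n'=n$. Otherwise, define:

$$l=n'-n;\qquad t=lD^2;\qquad\rho=\delta/\sqrt{n'};$$

$$N=\{\theta\in K:|\theta-p|\le\delta/\sqrt l\,\};\qquad A=K\setminus(\overline F\cup N).$$

The case hypothesis gives $n'/n\le1+4t/\delta^2$, so

$$|\theta-p|/\rho\le C(1+t)^{1/2}u.$$

For $\theta\in A$, one has $D=\sqrt{t/l}<\sqrt t\,|\theta-p|/\delta$, so $r(\theta)\le C(1+t)^{1/2}|\theta-p|$. Therefore:

$$v\le r(\theta)/\rho\le C(1+t)\,u\qquad(\theta\in A).$$

Apply lemma 1(2) with $G=K$. On $A$, its integrand is at least

$$c\,(1+t)^{-d-1/2}\min(v,1)^{1/2}(1+u)^{-2d-1/2}.$$

So $J(A)\le C(1+t)^{d+1}\pi(K\cap B(p,\rho))$. By lemma 2(1) at sample size $n'$, with chance at least $1-\eta$:

$$J(A)\le C(1+t)^{d+1}L_{n'}(K).\tag{5}$$

Next, condition on the first $n$ draws. Apply lemma 2 to the remaining $l$ draws and to the finite measure $Z_n\,d\pi$, restricted to $N$ for part 1 and to $F$ for part 3. With chances at least $1-\eta$ and $1-2\eta$, respectively:

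$$L_n(N)\le2L_{n'}(K);\tag{6}$$

$$L_{n'}(F)\le Ce^{-2\kappa t}L_n(F).\tag{7}$$

Inequalities (4)-(7) hold together with chance at least $1-6\eta$. Since $\overline F$, $N$, and $A$ cover $K$, inequalities (4)-(6) give:

$$L_n(K)\le C\,L_n(\overline F)+C(1+t)^{d+1}L_{n'}(K).$$

Multiply by $\pi_{n'}(F)$, which is at most 1, and use (7):

$$\pi_{n'}(F)\,L_n(K)\le C\,L_n(\overline F)+C(1+t)^{d+1}e^{-2\kappa t}L_n(F).$$

The function $(1+t)^{d+1}e^{-2\kappa t}$ is bounded for $t\ge0$, so the right side is at most $C\,L_n(\overline F)$. Divide by $L_n(K)$. $\dashv$

**Proof of theorem 9.** For part 1, use Doob's (1949) theorem: in an identifiable, measurable model with standard Borel parameter and sample spaces, the posterior of each Borel set converges almost surely to its truth value, at prior-almost every parameter. The model is identifiable by (3), and there are countably many answers. By (1), the exceptional set is null for each distribution that a program samples, including the point mass at a computable world.

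For part 2, the chance that the method's credence in $T_i$ at sample size $n$ exceeds $1-\epsilon$ is continuous in the world, by (3). Let $V_0=\mathbb R^d$ and $n_0=0$. Given an open set $V_{i-1}$ that meets $F_i$, choose a computable $p_i\in F_i\cap V_{i-1}$. Choose $n_i>n_{i-1}$ at which the chance in question exceeds $1-(1-\beta)/k$ in $p_i$. Choose an open neighborhood $V_i\subseteq V_{i-1}$ of $p_i$ such that this remains true throughout $V_i\cap K$. If $i<k$, then $V_i$ meets $F_{i+1}$. In world $p_k$, all $k$ events occur together with chance at least $\beta$.

For part 3, let $C\ge1$ serve in theorem 8 for each non-empty $F_i$, with $\alpha=\beta/k$. Let $\epsilon=1/(1+kC^k)$. Fix $p$ and $n_1\le\dots\le n_k$, and write $x_i=\pi_{n_i}(F_i)$. Outside an event of chance less than $\beta$:

$$x_{i+1}\le C\,\pi_{n_i}(\overline{F_{i+1}})\qquad\text{for all }i<k.$$

(The inequality is trivial when $F_{i+1}$ is empty.) Suppose that, in addition, $\pi_{n_i}(T_i)>1-\epsilon$ for all $i$. Then $x_{i+1}\le C(x_i+\epsilon)$. Since $s$ is not forcible, $x_1=0$, so $x_k\le kC^k\epsilon=1-\epsilon$. But $x_k=\pi_{n_k}(T_k)>1-\epsilon$, a contradiction.

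Part 4 follows from Higman's lemma, as in the proof of corollary 4. $\dashv$

**Proof of theorem 10.** In this proof, $[e]$ is restricted to $W$ and $N(e)=\mathbf m([e])$. In passing from $e$ to a one-step extension $e'$, the refuted worlds lose all their credence and the others lose none. So the step costs

$$1-N(e')/N(e)\le\ln\big(N(e)/N(e')\big).$$

For $w$ with $k$ 1s, let $e_j$ be the initial segment ending with the $j$th 1, where $e_0$ is empty. Let $w_j=e_j0^\infty$. Note that $N(e_j0^t)$ decreases to $\mathbf m(w_j)>0$ as $t$ grows.

*Upper bound.* Consider the program that draws $j\ge0$ with chance proportional to $1/((j+2)\ln^2(j+2))$, runs $U$, and erases all 1s after the $j$th. By (1):

$$N(e_j)\le C(j+2)\ln^2(j+2)\,\mathbf m(w_j).$$

The run of 0s following $e_j$ costs at most $\ln(N(e_j)/\mathbf m(w_j))$, and each 1 costs at most 1. Summing over $j\le k$ shows that $R_k$ is finite and that $R_k\le k\ln k+O(k\ln\ln k)$.

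*Lower bound.* Construct $w$ as follows. For $j=0,\dots,k-1$, after $e_j$ present $t_j$ 0s and then a 1, where $t_j$ is so large that $N(e_j0^{t_j})\le2\mathbf m(w_j)$. Let $\mathcal Z$ be the set of those $e$ such that $e0\le e_k$. For $e\in\mathcal Z$, let $z_e=N(e1)/N(e0)$. The step from $e$ to $e0$ costs $z_e/(1+z_e)$, and

$$\sum_{e\in\mathcal Z}\ln(1+z_e)=\sum_{j<k}\ln\frac{N(e_j)}{N(e_j0^{t_j})}.\tag{8}$$

First, apply lemma 3 to the nodes $[e]$, for $e$ empty or ending in 1. The sole donor in $[e]$ is $e0^\infty$, and the children of $[e]$ are the sets $[e0^t1]$. World $w$ is a donor just once. So with $y_j=\mathbf m(w_j)/(N(e_j)-\mathbf m(w_j))$:

$$\sum_{j<k}\ln(1+\phi(y_j))=O(1).$$

Let $y=(\ln k)^3/k$. For large $k$, $\phi(y)\ge c\,(\ln k)/k$. Since $\phi$ is non-decreasing, only $O(k/\ln k)$ indices have $y_j>y$. For each remaining index, the corresponding term on the right of (8) is at least $\ln(1/(2y))$. All the terms are non-negative, so:

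$$\sum_{e\in\mathcal Z}\ln(1+z_e)\ge k\ln k-O(k\ln\ln k).\tag{9}$$

It remains to show that this loss of mass is not concentrated in a few large steps, each of which would cost at most 1. Apply lemma 3 to the nodes $X_e=[e]\setminus\{e0^\infty\}$, for all $e$. The donors in $X_e$ are $[e1]$, the beneficiaries are $X_{e0}$, and the children are $X_{e0}$ and $X_{e1}$. World $w$ is a donor $k$ times, and it is a beneficiary at $X_e$ exactly when $e\in\mathcal Z$. Since $N(e1)/\mathbf m(X_{e0})\ge z_e$:

$$\sum_{e\in\mathcal Z}\ln(1+\phi(z_e))\le k\ln2+O(1).\tag{10}$$

For some constant $C$ and all $z>0$:

$$\ln(1+z)-\frac z{1+z}\le C\ln(1+\phi(z)).$$

Indeed, the ratio of the left side to $\ln(1+\phi(z))$ is continuous, tends to 0 as $z\to0$, and tends to 1 as $z\to\infty$. So by (9) and (10):

$$R(w)\ge\sum_{e\in\mathcal Z}\frac{z_e}{1+z_e}\ge k\ln k-O(k\ln\ln k).\qquad\dashv$$

**Lemma 1 (editing parameters)** *Let $F,G\subseteq\mathbb R^d$ be located, let $O=\mathbb R^d\setminus\overline F$, and let $r(\theta)=\mathrm{dist}(\theta,F)$. There are constants $C,c>0$ such that:*

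1. *Some measure $Q$ on $O\times F$ has first marginal $\pi$ restricted to $O$, has second marginal at most $C\pi$, and satisfies $|\theta-f|\le2r(\theta)$ almost everywhere.*
2. *For each open ball $B(p,\rho)$ such that $\mathrm{dist}(p,G)\le\rho/2$:*

$$\pi(G\cap B(p,\rho))\ge c\int_O\min\Big(\frac{r(\theta)}\rho,\frac\rho{r(\theta)}\Big)^{1/2}\Big(1+\frac{|\theta-p|}\rho\Big)^{-2d}\pi(d\theta).$$

**Proof.** For part 1, run $U$, call its output $\theta$, and search the dense sequence in $F$ for a point $f$ such that $|\theta-f|<2r(\theta)$. Output $f$. Strict inequalities can be verified from finite approximations, so the search succeeds whenever $\theta\in O$. Let $Q$ be the joint distribution of $(\theta,f)$ restricted to that event, and apply (1).

For part 2, consider the following program.

- Run $U$, call its output $\theta$, and find a rational $q$ with $r(\theta)/2<q<r(\theta)$.
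- Draw $j\in\mathbb Z$ with chance proportional to $2^{-|j|/2}$, and let $\sigma=2^jq$.
- Draw $Y\in\mathbb R^d$ with independent standard Cauchy coordinates, and let $z=\theta+\sigma Y$.
- Output a point $g$ of the dense sequence in $G$ such that $|g-z|<\mathrm{dist}(z,G)+\sigma$.

The program does not depend on $p$ or $\rho$. Condition on a run of $U$ with output $\theta\in O$. Exactly one $j$ makes $\rho/16<\sigma\le\rho/8$. For that $j$, the number $2^j$ is within a factor of 16 of $\rho/r(\theta)$, so it is drawn with chance at least $c\min(r(\theta)/\rho,\rho/r(\theta))^{1/2}$.

Given that $j$, one has $|z-p|<\sigma$ just in case $Y$ lies in the unit ball about $(p-\theta)/\sigma$, a point of norm at most $16|\theta-p|/\rho$. The density of $Y$ at $y$ is at least $c(1+|y|)^{-2d}$, so this event has chance at least $c(1+|\theta-p|/\rho)^{-2d}$. When it occurs, $|g-p|<3\sigma+\rho/2<\rho$. Integrate over the runs of $U$ and apply (1). $\dashv$

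**Lemma 2 (likelihood bounds)** *In a sampling problem, let $0<\eta<1$ and $\delta=\eta/(2b)$. There are $C,\kappa>0$ such that, for all $p\in K$, all $n\ge1$, and all finite measures $\lambda$ on $K$:*

1. *If $\lambda$ is carried by $\{|\theta-p|\le\delta/\sqrt n\}$, then $\int Z_n\,d\lambda\ge\lambda(K)/2$ with $P_p$-chance at least $1-\eta$.*
2. *Some event $E$ satisfies $P_p^n(E)\ge1-\eta$ and $P^n_\theta(E)\le Ce^{-2\kappa n|\theta-p|^2}$ for all $\theta\in K$.*
3. *If $\lambda$ is carried by $\{|\theta-p|\ge D\}$, then $\int Z_n\,d\lambda\le Ce^{-2\kappa nD^2}\lambda(K)$ with $P_p$-chance at least $1-2\eta$.*

**Proof.** These are standard arguments from the theory of posterior contraction. The total variation distance between $P^n_\theta$ and $P^n_{\theta'}$ is at most $\sqrt n\,h(P_\theta,P_{\theta'})\le b\sqrt n\,|\theta-\theta'|$.

For part 1, assume that $\lambda(K)=1$, let $\bar P=\int P^n_\theta\,d\lambda$, and let $H$ be the event that $\int Z_n\,d\lambda<1/2$ and the sample has positive $P_p^n$-density. Then $\bar P(H)\le P^n_p(H)/2$, whereas $P^n_p(H)-\bar P(H)\le b\delta$. So $P^n_p(H)\le2b\delta=\eta$.

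For part 2, use the testing theorem of Birgé (1984) and Le Cam (1986) (cf. Ghosal and van der Vaart 2017, appendix D). It provides absolute constants $\xi,c_0>0$ with the following property. For all $P,P'$ and $n$, some non-randomized test of $P$ against $\{P'':h(P'',P')\le\xi h(P,P')\}$, based on $n$ draws, has all its error probabilities at most $2\exp(-c_0nh(P,P')^2)$.

For $R>0$ and $i\ge0$, consider the shell

$$\{\theta\in K:2^iR\le\sqrt n\,|\theta-p|<2^{i+1}R\}.$$

It is covered by at most $N_0$ balls of radius $\xi a2^iR/(b\sqrt n)$ with centers in the shell, where $N_0$ depends only on $a,b,d$. By (3), $p$ can be tested against the part of $K$ in each ball with errors at most $2\exp(-c_0a^24^iR^2)$. Let $E$ be the event that none of these tests, for any $i$, rejects $p$. For a sufficiently large $R$, independent of $p$ and $n$, one has $P^n_p(E)\ge1-\eta$. Let $2\kappa=c_0a^2/4$. For $\theta$ in a shell, $P^n_\theta(E)\le2e^{-2\kappa n|\theta-p|^2}$. For the remaining $\theta$, the required bound holds once $C\ge e^{2\kappa R^2}$.

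For part 3, the expectation of $1_E\int Z_n\,d\lambda$ is at most $\int P^n_\theta(E)\,d\lambda$. Apply part 2 and Markov's inequality, and enlarge $C$. $\dashv$

The last lemma concerns a tree of subsets of $W$, called *nodes*. Each node $X$ is split into a non-empty set $D_X$ of *donors* and a non-empty set $B_X$ of *beneficiaries*. The children of $X$ are pairwise disjoint, and each is included in $D_X$ or in $B_X$. Each world belongs to finitely many nodes, whose list is computable from the world, and membership in $D_X$ and $B_X$ is uniformly decidable. Define:

$$\phi(x)=\frac{x}{100\,(1+\ln^2x)}\qquad(x>0).$$

This function is non-decreasing, since its derivative is a positive multiple of $(\ln x-1)^2$.

**Lemma 3 (reinvestment)** *For each such tree there is a constant $C$ such that, for each $w\in W$ that is a donor at exactly $j$ nodes:*

$$\prod_{X:\,w\in B_X}\left(1+\phi\Big(\frac{\mathbf m(D_X)}{\mathbf m(B_X)}\Big)\right)\le C\,2^j.$$

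**Proof.** The plan is to move half of the donors' weight to the beneficiaries at each node and then to invoke universality. Care is required because the weights are known only through approximations from below, and weight once assigned cannot be withdrawn.

Enumerate the halting computations of $U$. This gives a computable sequence of worlds $w_s$ and positive rationals $a_s$, for $s\ge1$, such that $\mathbf m(w)=\sum_{s:w_s=w}a_s$. Let $\mathbf m_t$ be the contribution of the indices $s\le t$, with $\mathbf m_0=0$.

For $i\in\mathbb Z$, let $b_i=1/(10(1+i^2))$, so that $\sum_ib_i<1/2$. Call stage $t$ *$i$-good for $X$* if

$$0<2^i\,\mathbf m_t(B_X)<\mathbf m_t(D_X).$$

Let $\gamma_t(X)=2^ib_i$ for the largest such $i$, and let $\gamma_t(X)=0$ if there is none. When both masses are positive and $x=\mathbf m_t(D_X)/\mathbf m_t(B_X)$, that $i$ satisfies $2^i\ge x/2$ and $1+i^2\le5(1+\ln^2x)$. Hence, $\gamma_t(X)\ge\phi(x)$. Writing $j(w)$ for the number of nodes at which $w$ is a donor, define:

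$$g_t(w)=2^{-j(w)}\prod_{X:\,w\in B_X}(1+\gamma_t(X));\qquad\nu(w)=\sum_{s:\,w_s=w}a_s\sup_{t\ge s}g_t(w).$$

Then $\nu$ is lower semicomputable. It will be shown that $\sum_w\nu(w)\le1$.

Fix a horizon $H$. For $Y\subseteq W$ and a non-negative sequence $u=(u_1,\dots,u_H)$, define:

$$V(Y,u)=\sum_{s\le H,\ w_s\in Y}a_s\max_{s\le t\le H}u_t=\int_0^\infty\mathbf m_{\tau(z)}(Y)\,dz,$$

where $\tau(z)$ is the last $t\le H$ such that $u_t>z$, or 0 if there is none. The two expressions agree because $\max_{s\le t\le H}u_t>z$ just in case $s\le\tau(z)$. The function $V$ is additive in $Y$, and it is monotone, positively homogeneous, and countably subadditive in $u$.

Fix a node $X$. Let $u^i$ agree with $u$ at the stages that are $i$-good for $X$ and vanish elsewhere. For $u^i$, each non-zero value of $\tau$ is an $i$-good stage. So the integral formula gives:

$$2^iV(B_X,u^i)\le V(D_X,u^i)\le V(D_X,u).$$

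Since $u_t\gamma_t(X)\le\sum_i2^ib_iu^i_t$, it follows that

$$V\big(B_X,\,u\cdot(1+\gamma(X))\big)\le V(B_X,u)+\tfrac12V(D_X,u).$$

Therefore:

$$V(D_X,u/2)+V\big(B_X,\,u\cdot(1+\gamma(X))\big)\le V(X,u).\tag{11}$$

Now attach the constant sequence 1 to each world. The total value, obtained by summing $V(\{w\},\cdot)$ over the worlds with their attached sequences, is at most 1. Process the finitely many nodes that contain some $w_s$ with $s\le H$, parents before children. At node $X$, halve the sequences of the donors and multiply those of the beneficiaries by $1+\gamma(X)$. When $X$ is reached, all its members carry the same sequence, because they have been treated alike at its ancestors and belong to no other processed node. So by (11), the total value does not increase. At the end, world $w_s$ carries the sequence $(g_t(w_s))_{t\le H}$. Letting $H\to\infty$ yields $\sum_w\nu(w)\le1$.

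Each non-negative, lower semicomputable function on finite objects with sum at most 1 is the output distribution of a program (Li and Vitányi 1997). So $\nu\le C\,\mathbf m$, by (1). On the other hand, $\nu(w)\ge\mathbf m(w)\liminf_tg_t(w)$, and $\mathbf m(w)>0$. Hence, $\liminf_tg_t(w)\le C$. The lemma follows, since $\phi$ is continuous and $\mathbf m_t(D_X)/\mathbf m_t(B_X)$ converges to $\mathbf m(D_X)/\mathbf m(B_X)$ at each of the finitely many nodes containing $w$. $\dashv$
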